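\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\title{How many records can the last iterate of cyclic DP-SGD expose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Ribero bounded the R\'enyi privacy loss of the final model of cyclic DP-SGD on smooth, $m$-weakly convex losses. With stepsize $\lambda$ and $\ell$ batches, they charge each pass a fraction $\Theta(\max\{\lambda m,1/\ell\})$ of its cost under composition, compared with $1/\ell$ for convex losses. Every record is charged this amount. One may hope that, in any single dataset, few records really pay for nonconvexity.

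We determine how far the bound can be improved in this direction. The answer depends on the number $n$ of model parameters. For $k$ records and $E$ passes, the largest possible average of the fraction over the records of one dataset is
\[
\Theta\Big(\min\Big\{\lambda m,\ \frac{n}{\ell}\cdot\frac{\log k}{\log(2E+1)}\Big\}\Big),
\]
provided that $n\ge2$, batches are polynomially large, passes are long, and there is enough noise. Once $n\ge\lambda m\ell$, there is a dataset on which \emph{every} record leaks at the Kong--Ribero rate. In lower dimension, we construct smooth losses that keep many counters in the digits of one parameter. We then prove that no choice of losses, smooth or not, leaks more than a constant factor beyond this construction.
\end{abstract}

\section{Introduction}

Differentially private stochastic gradient descent (DP-SGD) clips per-example gradients and perturbs their average with Gaussian noise \cite{ACGM}. Implementations often read the data in a fixed cyclic order and publish only the final model. Kong and Ribero \cite{KR} analyzed this variant for weakly convex composite losses. Their bound shows that the benefit of hiding the intermediate models shrinks as negative curvature grows.

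In a cyclic order every record has a permanent position. A record leaks heavily if the batches before it suppress the noise and the batches after it magnify its contribution. Records at different positions therefore make conflicting demands on the same batches. This raises a question that a worst-case bound cannot answer: how many records of one dataset can leak at the worst-case rate?

We answer it with three results.
\begin{itemize}
\item[(i)] In moderate dimension, all records can. Tailoring the accounting to the dataset, the record and its position cannot in general improve the per-pass rate of \cite{KR} by more than a constant.
\item[(ii)] In low dimension, nonconvexity can multiply the per-pass loss of a typical record by order $n\log k/\log(2E+1)$.
\item[(iii)] It cannot do more. This converse needs no convexity, no smoothness and no randomness in the order of the data.
\end{itemize}

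\subsection{Background}

\head{DP-SGD variant} A dataset is a list $S=(f_1,\dots,f_k)$ of differentiable losses on $\R^n$. It is cut into $\ell\ge2$ consecutive batches $B_1,\dots,B_\ell$ of size $b=k/\ell$, and we put $B_{t+\ell}=B_t$. Given a convex regularizer $h$ and $X_0\in\dom h$, the algorithm performs $T=E\ell$ steps
\begin{equation}\label{eq:alg}
X_t=\prox_{\lambda h}\big(\phi_t(X_{t-1})+\sigma Z_t\big),\qquad
\phi_t(x):=x-\frac{\lambda}{b}\sum_{i\in B_t}\mathrm{Clip}_C(\nabla f_i(x)),
\end{equation}
and releases $X_T$. Here the $Z_t\sim\cN(0,I)$ are independent, and $\mathrm{Clip}_C$ is the projection onto the ball of radius $C$ about the origin.

\head{Notation} We write $D_\alpha$ for the R\'enyi divergence, $D_1$ for the Kullback--Leibler divergence, $\TV$ for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural and $H_s:=\sum_{r=1}^s1/r$. The letter $c$ denotes positive absolute constants, and $\asymp$ means equality up to such constants. We use
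\[
\rho:=\frac{2\lambda C}{b\sigma},\qquad \eta:=\lambda m,\qquad \vartheta:=\max\Big\{\eta,\frac1\ell\Big\},
\]
where $m$ is the weak convexity parameter. Replacing a record moves the affected maps $\phi_t$ by at most $\sigma\rho$, so composition bounds $D_\alpha$ by $\alpha E\rho^2/2$.

\head{Problem of interest} The privacy loss of record $i$ in $S$, and its average over the records, are
\[
\eps_{\alpha,i}(S):=\sup_{f_i'}D_\alpha(X_T\|X_T'),\qquad
\bar\eps_\alpha(S):=\frac1k\sum_{i=1}^k\eps_{\alpha,i}(S).
\]
Here $X_T'$ is the output when $f_i$ is replaced by an admissible loss $f_i'$. This is a R\'enyi form of per-instance privacy \cite{Wang}. Maximizing over $S$ and $i$ gives the usual R\'enyi differential privacy (RDP) parameter. We study $\sup_S\min_i\eps_{\alpha,i}(S)$ and $\sup_S\bar\eps_\alpha(S)$.

\subsection{Outline of approach}

\noindent\textit{One window per parameter.} Consider a coordinate that is contracted before a window of consecutive batches and expanded after it. Its final value is essentially the sum of what it received during that window, over all passes. Giving different windows to different coordinates exposes all records together.

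\medskip\noindent\textit{Many windows per parameter.} A double-well loss can round the sum over a window to its sign. Two quadratic losses can then add that sign to a chosen digit of another coordinate. A counter needs about $\log E$ bits and a coordinate has room for about $\log k$ bits, so one coordinate can follow about $\log k/\log E$ windows.

\medskip\noindent\textit{The model as a memory.} Clipping limits how far the model moves, and noise limits its resolution. Hence an iterate holds $O(n\log(kE))$ nats about the past. The likelihood ratios for records in different batches are orthogonal martingales, and they must share this memory. An argument from streaming complexity shows that following one of them for $E$ passes takes order $\log E$ nats.

\subsection{Related work}

\head{Convex setting} Feldman, Mironov, Talwar and Thakurta \cite{FMTT} introduced privacy amplification by iteration. They observed that in a fixed order most records are much better protected than the last one. Tight worst-case bounds for convex losses appear in \cite{AT,BSA}.

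\head{Nonconvex setting} The upper bounds of \cite{KR} and of Chien and Li \cite{CL} concern the worst record and do not involve the dimension. Annamalai \cite{Ann}, Cebere, Bellet and Papernot \cite{CBP}, and Steinke et al.\ \cite{SNG} design nonconvex instances on which hiding the iterates gives little or no protection to a designated record. These instances are not subject to a curvature bound. Our second construction borrows two ideas from them: separating trajectories at a threshold \cite{CBP}, and storing information in digits that the noise does not reach \cite{Ann}.

\head{Memory-limited inference} Detecting a shift at one of $\ell$ positions with little memory is Shamir's hide-and-seek problem \cite{Shamir}. Barnes and \"Ozg\"ur \cite{BO} bound Fisher information by mutual information, and \eqref{eq:dv} below is a form of their inequality. Braverman, Garg and Woodruff \cite{BGW} proved that a counter costs logarithmic memory, and we use their measure of information cost.

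The closest result to our Lemma~\ref{lem:memory} is due to Wu, Wang and Deng \cite[Lemma B.3]{WWD}. They show that a $K$-state algorithm retains Fisher information $O(N(d+\log K)/\log N)$ about a $d$-dimensional mean after $N$ samples. Their proof also freezes the state after the last sample, as ours does. In our setting $d$ would be about $\ell$, and the additive term would erase almost all of the gain. Our version has no such term, and it allows continuous states and dependent increments.

\head{Summary table} Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Source & Losses & Records & Loss divided by $\alpha E\rho^2$\\
\midrule
\cite{KR} & smooth, convex & all & $O(1/E+1/\ell)$\\
\cite{KR} & smooth, weakly convex & all & $O(1/E+\vartheta)$\\
\midrule
Theorem~\ref{thm:all} & smooth, weakly convex & all at once & $\Omega(\min\{\vartheta,n/\ell\})$\\[2pt]
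Theorem~\ref{thm:digits} & smooth, weakly convex & a third at once & $\Omega\big(\min\big\{\eta,\frac{n\log k}{\ell\log(2E+1)}\big\}\big)$\\[4pt]
Theorem~\ref{thm:upper} & arbitrary & average & $O\big(\frac n\ell\big[1+\frac{\log k}{\log(2E+1)}\big]\big)$\\
\bottomrule
\end{tabular}
\caption{Last-iterate privacy loss relative to composition. The hypotheses are in Section~\ref{sec:main}.}\label{tab}
\end{table}

\head{Technical nuances} Our upper bound holds for every dataset and every public order, but it controls an average over records. It is not a differential privacy guarantee and should not be used to calibrate noise for one. Our lower bounds use $h=0$ and never activate clipping, so negative curvature alone causes them.

\head{Organization} Section~\ref{sec:main} states the results and Appendix~\ref{app} proves them.

\section{Per-record privacy bounds for DP-SGD}\label{sec:main}

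We work with the following assumptions.
\begin{itemize}
\item[(A1)] The regularizer $h$ is proper, convex and lower semicontinuous.
\item[(A2)] We have $0<m\le M$ and $\lambda\le1/(m+M)$. All losses and replacements lie in the class $\cF$ of differentiable functions satisfying, for all $x,y\in\R^n$,
\[
-\frac m2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac M2\|x-y\|^2,\qquad\|\nabla f(x)\|\le C.
\]
\end{itemize}
Note that (A2) implies $\eta\le1/2$.

We first recall the benchmark. Put $L^2:=1+2\eta[1+m/(2M+2m)]$ and $\theta(s):=L^{2(s-1)}/\sum_{r=0}^{s-1}L^{2r}$. Assume (A1)--(A2), and suppose that the updates of two neighboring runs differ only in the first of $s$ consecutive steps. Then these steps increase $D_\alpha$ by at most $\alpha\rho^2\theta(s)/2$ \cite[Proposition 2.1(c) and Lemma A.4(a)]{KR}. Therefore
\begin{equation}\label{eq:kr}
\eps_{\alpha,i}(S)\le\frac{\alpha\rho^2}{2}\big[(E-1)\theta(\ell)+\theta(\ell-j+1)\big]\qquad(i\in B_j,\ 1\le j\le\ell),
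\end{equation}
where the case $\alpha=1$ follows by a limit. With $q:=1-L^{-2}\in[\eta,3\eta]$ we have $\theta(s)=q/(1-(1-q)^s)$. Since $1-qs\le(1-q)^s\le1/(1+qs)$,
\begin{equation}\label{eq:theta}
\max\{\eta,1/s\}\le\theta(s)\le3\eta+1/s.
\end{equation}
The benchmark rate per pass is thus of order $\alpha\rho^2\vartheta$.

Our first example exposes every record.

\begin{theorem}\label{thm:all}
Assume (A2), and let $h=0$, $X_0=0$ and $\delta\in(0,1)$. Put
\[
w:=\Big\lceil\frac{1}{\min\{\vartheta,n/\ell\}}\Big\rceil,\qquad\mu_0:=\frac\rho4\sqrt{\frac Ew},
\]
and suppose that
\begin{equation}\label{eq:b1}
b\ge\frac{16\eta}{\rho}\sqrt{T\log(\e\ell)}\,\Big(\mu_0+\sqrt{2\log(2/\delta)}\Big).
\end{equation}
Then there are $S\in\cF^k$ and $\mu\ge\mu_0/\sqrt3$ with the following property. For every record $i$, there are a replacement and a linear statistic whose laws at $X_T$ and $X_T'$ are within total variation $\delta$ of $\cN(0,1)$ and $\cN(\mu,1)$, respectively.

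In particular, for fixed $\alpha\ge1$, $n$, $\ell$, $E$, $\eta$, $\rho$ and all sufficiently large $b$, some $S\in\cF^k$ satisfies
\begin{equation}\label{eq:all}
\min_i\eps_{\alpha,i}(S)\ge\frac{\alpha E\rho^2}{200}\min\Big\{\vartheta,\frac n\ell\Big\}.
\end{equation}
\end{theorem}

We make two remarks. First, if $n\ge\eta\ell$ and $E\vartheta\ge1$, then \eqref{eq:all} matches \eqref{eq:kr} up to a constant for all $k$ records together. Second, condition \eqref{eq:b1} is mild. For $\ell=E=100$, $\eta=0.05$, $\rho=1$ and $\delta=0.01$, it holds with $b=750$.

One might expect $n/\ell$ to be the right rate in low dimension. The second example shows that it is not. Define
\[
\Psi:=\min\Big\{\eta,\ \frac{n\log k}{\ell\log(2E+1)}\Big\}.
\]

\begin{theorem}\label{thm:digits}
There is an absolute constant $c_0$ for which the following holds. Assume (A2), let $h=0$ and $X_0=0$, and suppose that
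\begin{equation}\label{eq:b2}
n\ge2,\qquad\rho\le1,\qquad b\ge(T/\rho)^{12},\qquad\eta\ell\ge c_0\log^2k.
\end{equation}
Then there is $S\in\cF^k$ in which each of at least $k/3$ records has a replacement with
\[
\TV(X_T,X_T')\ge c\min\{1,\rho\sqrt{E\Psi}\}.
\]
\end{theorem}

We turn to the converse, which does not use (A2). Let $d_h\le\infty$ be the diameter of $\dom h$.

\begin{theorem}\label{thm:upper}
Assume (A1), and admit all differentiable losses and replacements. Let $\alpha\ge1$, and let $R\in\{1,\dots,E\}$ satisfy
\begin{equation}\label{eq:R}
16\alpha^2R\rho^2\log(\e\ell)\le1.
\end{equation}
If $\alpha=1$ or $R=E$, then every dataset $S$ satisfies
\[
\bar\eps_\alpha(S)\le\frac{22\,\alpha E\rho^2}{\ell}\Big(1+\frac{20\kappa}{H_R}\Big),\qquad
\kappa:=\min\Big\{n\log(2k\sqrt R),\ \frac{(d_h+\lambda C)^2}{2\sigma^2}\Big\}.
\]
The same holds when $X_0$ is random and independent of the data and the noise.
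\end{theorem}

By Markov's inequality, only $O(bn\vartheta^{-1}[1+\log k/H_R])$ records can have loss of order $\alpha E\rho^2\vartheta$. For a fixed batch size and fixed $\vartheta$, this count grows only logarithmically with the size of the dataset. On a bounded domain, the second entry of $\kappa$ gives a bound that is free of the dimension.

Together, these results determine the worst-case average.

\begin{corollary}\label{cor}
Assume (A2), \eqref{eq:b2}, and one of the following:
\begin{itemize}
\item[(a)] $\alpha\ge1$ and $16\alpha^2E\rho^2\log(\e\ell)\le1$;
\item[(b)] $\alpha=1$, $16\sqrt E\rho^2\log(\e\ell)\le1$ and $E\rho^2\Psi\le1$.
\end{itemize}
Then, with the supremum taken over $S\in\cF^k$, regularizers satisfying (A1), and initial points,
\[
\sup\bar\eps_\alpha(S)\asymp\alpha E\rho^2\min\Big\{\lambda m,\ \frac{n\log k}{\ell\log(2E+1)}\Big\}.
\]
\end{corollary}

In this regime the per-pass rate of \cite{KR} is tight for the average record exactly when $n$ is at least of order $\lambda m\ell\log(2E+1)/\log k$. Case (b) includes long runs in which \eqref{eq:kr} is far above one while the average loss stays bounded.

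For $\alpha>1$, Theorem~\ref{thm:upper} restricts the number of passes. Some restriction is necessary, because higher-order divergences are sensitive to rare runs.

\begin{proposition}\label{prop}
Assume (A2), let $n=1$ and $h=0$, and fix $\alpha>1$, $\ell$, $E$, $\eta$, $\rho$. For all sufficiently large $b$, there are $S\in\cF^k$ and a data-independent random $X_0$ such that
\[
\min_i\eps_{\alpha,i}(S)\ge\frac{\alpha E\rho^2\vartheta}{200}-\frac{\log\ell}{\alpha-1}.
\]
\end{proposition}

For constant $\eta$, $\alpha\ge2$ and random initialization, the threshold $\alpha^2E\rho^2\asymp\log\ell$ in \eqref{eq:R} is therefore sharp. Below it, a small model protects most records. Above it, a single parameter can expose all of them at the rate of \cite{KR}.

Some cases remain open. We have not determined the average loss for $\alpha>1$ between the two thresholds, which separate as $\eta\to0$. Also, the batch size in \eqref{eq:b2} is far larger than those used in practice, and we have not optimized its exponent. For smaller batches obeying \eqref{eq:b1}, and for $n=1$, the rates in Theorems~\ref{thm:all} and~\ref{thm:upper} can differ by a factor $1+\log k/H_R$.

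\appendix
\section{Derivation of main results}\label{app}

We first prove two general lemmas, then specialize to \eqref{eq:alg}, and finally derive the results of Section~\ref{sec:main}.

\subsection{General divergence and memory bounds}

Let $\psi:(0,\infty)\to[0,\infty)$ be determined by $\psi(1)=\psi'(1)=0$ and $\psi''(x)=x^{-\alpha-1}$.

\begin{lemma}\label{lem:psi}
Let $P,P'$ be equivalent probability measures, $r=dP'/dP$ and $\alpha\ge1$.
\begin{itemize}
\item[(a)] $D_\alpha(P\|P')\le\alpha\,\Ex_P\psi(r)$.
\item[(b)] If $\TV(P,P')\ge\Delta$ and $0\le\alpha\Delta\le1$, then $D_\alpha(P\|P')\ge\alpha\Delta^2/3$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $D_1=\Ex_P\psi(r)$, and $\e^{(\alpha-1)D_\alpha}=1+\alpha(\alpha-1)\Ex_P\psi(r)$ for $\alpha>1$. This gives (a). Since $\psi''\ge1$ on $(0,1]$, we have $\Ex_P\psi(r)\ge\frac12\Ex_P(1-r)_+^2\ge\Delta^2/2$. Part (b) follows from $\log(1+x)\ge2x/3$ on $[0,1/2]$.
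\end{proof}

The next lemma limits how well a Markov chain can follow a vector martingale. The dimension of the martingale does not enter.

\begin{lemma}\label{lem:memory}
Let $N\le R$, and let $Y_0,\dots,Y_N$ be a Markov chain with respect to a filtration $(\cG_p)$. Let $\Xi_1,\dots,\Xi_N$ be adapted random vectors. Suppose that
\[
\Ex[\e^{\langle a,\Xi_p\rangle}\mid\cG_{p-1}]\le\e^{\nu\|a\|^2/2}\quad\text{for all }a,p,
\qquad
\sum_{p=1}^qI(\Xi_p;Y_q\mid\cG_{p-1})\le\kappa\quad\text{for all }q\le N.
\]
Then $g:=\Ex[\sum_p\Xi_p\mid Y_N]$ satisfies $\Ex\|g\|^2\le4\nu R\kappa/H_R$.
\end{lemma}
\begin{proof}
Write $I_{p,q}:=I(\Xi_p;Y_q\mid\cG_{p-1})$ and $\bar\Xi_{p,q}:=\Ex[\Xi_p\mid\cG_{p-1},Y_q]$. Compare the law of $\Xi_p$ given $(\cG_{p-1},Y_q)$ with its law given $\cG_{p-1}$. By the Donsker--Varadhan inequality, their Kullback--Leibler divergence is at least $\langle a,\bar\Xi_{p,q}\rangle-\nu\|a\|^2/2$ for every $a$. Optimizing over $a$ and averaging gives
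\begin{equation}\label{eq:dv}
\Ex\|\bar\Xi_{p,q}\|^2\le2\nu I_{p,q}.
\end{equation}

Let $F:=\Ex\|g\|^2$ and $g_p:=\Ex[g\mid\cG_p]$. By the Markov property, $g_p$ is a function of $Y_p$. Fix $s\in\{1,\dots,R\}$ and put $q(p,s):=\min\{p+s-1,N\}$. The vector $\Xi_p$ is $\cG_p$-measurable and is centered given $\cG_{p-1}$. Hence
\[
F=\sum_p\Ex\langle g,\Xi_p\rangle
=\sum_p\Ex\langle g_{q(p,s)}-g_{p-1},\Xi_p\rangle
=\sum_p\Ex\langle g_{q(p,s)}-g_{p-1},\bar\Xi_{p,q(p,s)}\rangle.
\]
The increments of $(g_p)$ are orthogonal, and each occurs in at most $s$ of these differences. Thus $\sum_p\Ex\|g_{q(p,s)}-g_{p-1}\|^2\le sF$. The Cauchy--Schwarz inequality and \eqref{eq:dv} now give
\[
\frac Fs\le2\nu\sum_pI_{p,q(p,s)}.
\]
Sum over $s$ and group the pairs $(p,s)$ by the value of $p+s$. There are fewer than $2R$ groups, and the information terms in each group add up to at most $\kappa$. Therefore $FH_R\le4\nu R\kappa$.
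\end{proof}

\subsection{DP-SGD analysis}

In the next two lemmas we assume (A1) and \eqref{eq:R}. We run \eqref{eq:alg} on $S$ for $N\le R$ passes from a fixed $X_0\in\dom h$.

\begin{lemma}\label{lem:cap}
For $1\le t\le N\ell$, we have $I(Z_1,\dots,Z_{t-1};X_t)\le\kappa$.
\end{lemma}
\begin{proof}
Let $\tilde X_t:=\phi_t(X_{t-1})+\sigma Z_t$. Gaussians maximize entropy for a given second moment. By data processing, every fixed $y\in\R^n$ therefore satisfies
\[
I(Z_1,\dots,Z_{t-1};X_t)\le\frac n2\log\frac{\Ex\|\tilde X_t-y\|^2}{n\sigma^2}.
\]
For $y=X_0$ the numerator is at most $(d_h+\lambda C)^2+n\sigma^2$. This gives the second entry of $\kappa$.

For the first entry, let $y_0=X_0$ and $y_t=\prox_{\lambda h}(y_{t-1})$. Put $a_0=0$ and $a_t^2=\Ex\|\tilde X_t-y_{t-1}\|^2$. Since the proximal map is nonexpansive, $a_t^2\le(a_{t-1}+\lambda C)^2+n\sigma^2$. Induction gives $a_t\le t\lambda C+\sigma\sqrt{nt}$. Using $R\rho^2\le1$, we obtain $a_t/(\sigma\sqrt n)\le R\rho k/2+\sqrt{R\ell}\le2k\sqrt R$.
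\end{proof}

\begin{lemma}\label{lem:block}
For each $j<\ell$, replace one record of $B_j$ arbitrarily. Let $r_j$ be the density of the resulting law of $X_{N\ell}$ with respect to its law under $S$. Then, with expectations taken under $S$,
\[
\sum_{j<\ell}\Ex\,\psi(r_j)\le R\rho^2\Big(10.5+\frac{220\kappa}{H_R}\Big).
\]
\end{lemma}
\begin{proof}
Let $\phi_t^j$ be the update maps of the $j$th modified dataset, and put $u_t^j:=[\phi_t^j(X_{t-1})-\phi_t(X_{t-1})]/\sigma$. This vector has norm at most $\rho$ and vanishes unless $t\equiv j\pmod\ell$. Define the martingale
\[
\Lambda_t^j:=\exp\sum_{s\le t}\Big(\langle u_s^j,Z_s\rangle-\tfrac12\|u_s^j\|^2\Big).
\]
A Gaussian change of measure gives $r_j=\Ex[\Lambda_{N\ell}^j\mid X_{N\ell}]$. Successive conditioning gives $\Ex(\Lambda_t^j)^a\le\exp(a(a-1)R\rho^2/2)$ for $a\notin(0,1)$.

Set $\gamma:=1/(4\alpha^2R\rho^2)$, so that $\gamma\ge4\log(\e\ell)$ by \eqref{eq:R}. Both $a=\gamma+2$ and $a=-\alpha(\gamma+1)$ satisfy $a(a-1)\le4\alpha^2\gamma^2$. Hence
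\begin{equation}\label{eq:mom}
\Ex(\Lambda_t^j)^{\gamma+2}\le\e^{\gamma/2},\qquad\Ex(\Lambda_t^j)^{-\alpha(\gamma+1)}\le\e^{\gamma/2}.
\end{equation}

\emph{Step 1: reduction to second moments.} Write $\psi=\psi_0+\psi_1$, where both terms vanish to first order at $1$ and $\psi_1''(x)=\psi''(x)\mathbf 1\{x<\e^{-1/\alpha}\}$. Then $\psi_0(x)\le\e^2(x-1)^2/2$. For $x=\e^{-y}\le1$,
\[
\psi(x)=\int_0^y(\e^{-s}-\e^{-y})\e^{\alpha s}\,ds\le\int_0^y(y-s)\e^{\alpha s}\,ds\le\frac{x^{-\alpha}}{\alpha^2}.
\]
The convex function $\psi_1$ is at most $\psi$ and vanishes unless $x^{-\alpha}>\e$. It follows that $\psi_1(x)\le\alpha^{-2}\e^{-\gamma}x^{-\alpha(\gamma+1)}$ for all $x>0$. By Jensen's inequality and \eqref{eq:mom},
\[
\Ex\psi_1(r_j)\le\Ex\psi_1(\Lambda^j_{N\ell})\le\alpha^{-2}\e^{-\gamma/2}=4R\rho^2\gamma\e^{-\gamma/2}\le3R\rho^2/\ell.
\]
The last step uses $\gamma\e^{-\gamma/4}\le4/\e$ and $\e^{-\gamma/4}\le1/(\e\ell)$. Thus
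\begin{equation}\label{eq:step1}
\sum_{j<\ell}\Ex\psi(r_j)\le\frac{\e^2}{2}\sum_{j<\ell}\Ex(r_j-1)^2+3R\rho^2.
\end{equation}

\emph{Step 2: truncation.} For $t\equiv j$, write $\Lambda_t^j-\Lambda_{t-1}^j=\xi_t+\xi_t'$. Here $\xi_t$ and $\xi_t'$ are $\min\{\Lambda_t^j,\e\}$ and $(\Lambda_t^j-\e)_+$, each centered conditionally on $Z_1,\dots,Z_{t-1}$. As a function of $Z_t$, the first is $\e\rho$-Lipschitz. By Gaussian concentration \cite{BLM}, it is conditionally sub-Gaussian with variance proxy $\nu:=\e^2\rho^2$. For the second, the Gaussian Poincar\'e inequality \cite{BLM} and \eqref{eq:mom} give
\[
\Ex(\xi_t')^2\le\rho^2\,\Ex\big[(\Lambda_t^j)^2\mathbf 1\{\Lambda_t^j>\e\}\big]\le\rho^2\e^{-\gamma/2}\le\rho^2/\ell.
\]
By orthogonality, $\sum_{j<\ell}\Ex(\sum_{t\equiv j}\xi_t')^2\le R\rho^2$.

\emph{Step 3: the memory bound.} Take $\cG_p$ to be generated by $Z_1,\dots,Z_{p\ell}$. Put $Y_p:=X_{p\ell}$ and $\Xi_p:=(\xi_{(p-1)\ell+j})_{j<\ell}$. The first hypothesis of Lemma~\ref{lem:memory} follows by successive conditioning. For the second, note that $\Xi_q$ does not depend on $Z_{q\ell}$. Data processing, the chain rule and Lemma~\ref{lem:cap} therefore give
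\[
\sum_{p\le q}I(\Xi_p;Y_q\mid\cG_{p-1})\le I(Z_1,\dots,Z_{q\ell-1};X_{q\ell})\le\kappa.
\]
Since $r_j-1=\Ex[\sum_{t\equiv j}(\xi_t+\xi_t')\mid Y_N]$, Lemma~\ref{lem:memory} and Step 2 yield
\[
\sum_{j<\ell}\Ex(r_j-1)^2\le8\e^2R\rho^2\kappa/H_R+2R\rho^2.
\]
Substitute this into \eqref{eq:step1}, and use $4\e^4\le220$ and $\e^2+3\le10.5$.
\end{proof}

The last lemma turns a periodic dynamical system into a dataset.

\begin{lemma}\label{lem:real}
Let $h=0$. Let $U_t:\R^n\to\R$ be $\ell$-periodic in $t$, with $\eta$-Lipschitz gradients of norm at most $\rho b/4$. There is $S\in\cF^k$ for which $z_t:=X_t/\sigma$ satisfies
\[
z_t=z_{t-1}-\nabla U_t(z_{t-1})+\zeta_t,\qquad\zeta_t=Z_t.
\]
For each $i\in B_j$ and each unit vector $a$, some replacement $f_i'\in\cF$ gives the same recursion with $\zeta_t=Z_t+\frac\rho4a\,\mathbf 1\{t\equiv j\}$.
\end{lemma}
\begin{proof}
For $i\in B_j$, let $f_i(x):=\sigma^2U_j(x/\sigma)/\lambda$. Its gradient is $m$-Lipschitz and has norm at most $C/2$. Let $f_i':=f_i-\frac C2\langle a,\cdot\rangle$. Both functions lie in $\cF$, clipping is inactive, and $\lambda C/(2b\sigma)=\rho/4$.
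\end{proof}

We call the $\zeta_t$ the \emph{inputs}. Our gradients have the form $\sum_l\varphi_l(\langle a_l,z\rangle)a_l$, with orthonormal vectors $a_l$ and $\eta$-Lipschitz scalar \emph{forces} $\varphi_l$. Every such field is an $\eta$-Lipschitz gradient. This remains true if each force is truncated to an interval $[-\Gamma,\Gamma]$.

\subsection{Privacy bounds}

\subsubsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
We have $\ell/n\le w\le\ell$, and either $w=\ell$ or $w\ge1/\eta$. Cover the cycle $\mathbb Z/\ell\mathbb Z$ by $\lceil\ell/w\rceil\le n$ windows of $w$ consecutive positions, starting at $1,w+1,2w+1,\dots$. The last window may wrap around. Give each window its own coordinate $y$ and the weights
\[
v_t:=\max\big\{(1+\eta)^{-d(t)},\ \sqrt{w/\ell}\big\},
\]
where $d(t)$ is the cyclic distance from $t$ to the window. Since $2\sum_{d\ge1}(1+\eta)^{-2d}\le1/\eta$, the sum $V:=\sum_{t=1}^\ell v_t^2$ lies in $[w,3w]$. It is the same for all windows.

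At step $t$, apply to this coordinate the force $(1-v_{t-1}/v_t)y$, truncated at
\[
\Gamma:=\eta\sqrt{3T}\,(\mu_0+u),\qquad u:=\sqrt{2\log(2/\delta)}.
\]
The force is $\eta$-Lipschitz because $v_{t-1}/v_t\in[(1+\eta)^{-1},1+\eta]$. If $w=\ell$, it is zero. Otherwise it is nonzero only when $d(t)\le1+w\log\ell$, which for a given $t$ holds for at most $5+2\log\ell\le5\log(\e\ell)$ windows. The gradient norm is thus at most $\Gamma\sqrt{5\log(\e\ell)}$, and this is at most $\rho b/4$ by \eqref{eq:b1}. Lemma~\ref{lem:real} provides $S$.

Given $i\in B_j$, choose a window containing $j$ and use the replacement directed along its coordinate. Write $\zeta_t$ for the inputs to that coordinate. Without truncation, $y_t=(v_{t-1}/v_t)y_{t-1}+\zeta_t$, and so
\[
v_ty_t=\sum_{s\le t}v_s\zeta_s.
\]
As $v_j=1$, the statistic $v_Ty_T/\sqrt{EV}$ has law $\cN(0,1)$ under $S$ and law $\cN(\mu,1)$ after the replacement. Here $\mu:=\frac\rho4\sqrt{E/V}\in[\mu_0/\sqrt3,\mu_0]$.

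In either run, the maximal inequality for Gaussian sums gives $\max_t|v_ty_t|\le\sqrt{EV}(\mu+u)$ with probability at least $1-\delta$. Since $v_t\ge\sqrt{w/\ell}$, on that event $\eta|y_t|\le\Gamma$ for all $t$, and the truncation has no effect. This proves the first claim.

As $b\to\infty$ we may let $\delta\to0$. R\'enyi divergence obeys data processing and is jointly lower semicontinuous under total variation convergence \cite{EH}. Hence $\liminf_b\min_i\eps_{\alpha,i}(S)\ge\alpha\mu^2/2\ge\alpha E\rho^2/(96w)$. Since $1/w\ge\frac12\min\{\vartheta,n/\ell\}$, inequality \eqref{eq:all} follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:digits}}
\begin{proof}
Put $Q:=T/\rho$. By taking $c_0$ large, we may assume that $Q\ge\ell\ge1/\eta$ and that $\ell$ exceeds any given absolute constant. Define
\[
K:=2E+1,\qquad J:=\Big\lfloor\frac{\log b}{2\log K}\Big\rfloor,\qquad A_d:=Q^4K^d,\qquad
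\tau:=\Big\lceil\frac{2\log b}{\log(1+\eta)}\Big\rceil.
\]
From $K\le Q$ and $b\ge Q^{12}$ we get $J\ge6$, $J\asymp\log k/\log K$ and $A_J\le Q^4\sqrt b\le b/Q^2$. Moreover, $\tau\le3\eta^{-1}\log b$ and $(1-\eta)^\tau\le(1+\eta)^{-\tau}\le b^{-2}$.

\emph{Step 1: one round.} A \emph{module} is a pair of coordinates $(x,y)$. A round for digit $d\in\{0,\dots,J-1\}$ consists of the five phases below, with $w$ chosen in Step 2. In each step the listed map is applied and then the input is added. Outside its rounds, a module feels no force.
\begin{center}
\begin{tabular}{lll}
\toprule
Phase & Steps & Map\\
\midrule
Reset & $\tau$ & $y\mapsto(1-\eta)y$\\
Listen & $w$ & identity\\
Decide & $2\tau$ & $y\mapsto y+\eta\sgn(y)\min\{|y|,A_d-|y|\}$\\
Merge & $\tau$ & $x-y\mapsto(1-\eta)(x-y)$, with $x+y$ fixed\\
Double & $\tau$ & $x\mapsto2^{1/\tau}x$\\
\bottomrule
\end{tabular}
\end{center}
Each map comes from a single $\eta$-Lipschitz force, acting along $y$, $(x-y)/\sqrt2$ or $x$. The size of that force is at most $\max\{|x|,|y|\}$. We truncate all forces at $\Gamma:=\rho b/(4\sqrt\ell)$, and note that $\Gamma\ge b/(4Q)\ge2A_J$.

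\emph{Step 2: the schedule.} Let
\[
s:=\lfloor\ell/J\rfloor,\qquad G:=\min\{\lfloor n/2\rfloor,\lfloor\eta s/4\rfloor\},\qquad w:=\lfloor s/(2G)\rfloor.
\]
Since $J\le\frac12\log b$, condition \eqref{eq:b2} gives $s\ge0.9\,\ell/J$, $s\ge10\tau$ and $G\ge1$. Since $s/(2G)\ge2/\eta\ge4$, we also have $w\ge1/\eta$ and $0.4s\le Gw\le s/2$.

Use $G$ modules. Split the first $Js$ steps of every pass into segments $d=0,\dots,J-1$ of length $s$. In segment $d$, module $g\in\{1,\dots,G\}$ waits $(g-1)w$ steps and then performs a round for digit $d$. The rounds fit because $Gw+5\tau\le s$. The gradient norm is at most $\Gamma\sqrt G\le\rho b/4$, so Lemma~\ref{lem:real} provides $S$.

The Listen phases are disjoint and cover $JGw\ge\ell/3$ batches. Furthermore,
\begin{equation}\label{eq:w}
\frac1w\ge\frac{2G}{s}\ge\min\Big\{\frac{2nJ}{3\ell},\frac\eta4\Big\}\ge c\Psi.
\end{equation}
Fix a record in a Listen phase, belonging to digit $d^*$ of some module. Use the replacement directed along the $y$ coordinate of that module. From now on we consider only this module, in either of the two runs.

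\emph{Step 3: a good event.} Number the inputs to $y$ during the round for digit $d$ in pass $p$ as $\zeta_1,\zeta_2,\dots$, and set
\[
W_{p,d}:=\sum_{r=1}^{\tau}(1-\eta)^{\tau-r}\zeta_r+\sum_{r=1}^{w}\zeta_{\tau+r}+\sum_{r=1}^{2\tau}(1+\eta)^{-r}\zeta_{\tau+w+r}.
\]
These are independent Gaussians with a common variance in $[w,3w]$. Under $S$ they are centered. After the replacement, each $W_{p,d^*}$ has mean $\rho/4$.

Call a run \emph{good} if all $2T$ scalar inputs of the module are at most $Q$ in absolute value and $|W_{p,d}|\ge2/b$ for all $p,d$. There are $EJ\le Q$ rounds. A run therefore fails to be good with probability at most $4T\e^{-(Q-1)^2/2}+2Q/b\le Q^{-3}$. In a good run, the absolute inputs to one coordinate over any $\ell$ steps add up to at most $Q^2$.

\emph{Step 4: the counters.} Consider a good run without truncation. We show by induction that each round ends with
\begin{equation}\label{eq:round}
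|x_{\rm new}-x_{\rm old}-A_d\sgn W_{p,d}|\le10Q^2,\qquad|x_{\rm new}|\le A_J/2,\qquad|y_{\rm new}|\le A_J.
\end{equation}
Here ``old'' refers to the end of the previous round, or to time zero. By symmetry, suppose that $W_{p,d}>0$.

Let $y_0,y_1,\dots$ be the values of $y$ in the Decide phase, starting with its value on entry. The round begins with $|y|\le A_J+Q^2\le b$, and Reset reduces the contribution of this value to at most $1/b$. Hence $|y_0|\le1+Q^2<A_d/2$, and
\[
W':=y_0+\sum_{r=1}^{2\tau}(1+\eta)^{-r}\zeta_{\tau+w+r}\ge W_{p,d}-\frac1b\ge\frac1b.
\]
On $[-A_d/2,A_d/2]$ the Decide map is multiplication by $1+\eta$. Up to and including the first exit from this interval, we thus have $|y_r-(1+\eta)^rW'|\le Q/\eta\le Q^2$. The exit is therefore upward. It occurs by step $\tau$, because $(1+\eta)^\tau W'\ge b$, and it lands in $[A_d/2,A_d]$.

On $[A_d/2,3A_d/2]$ the map multiplies $y-A_d$ by $1-\eta$. Since $\eta A_d/2\ge Q$, the trajectory stays in this interval. At least $\tau$ steps remain, so Decide ends with
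\[
|y-A_d|\le b^{-2}A_d+Q/\eta\le2Q^2,\qquad|x-x_{\rm old}|\le Q^2.
\]

Merge changes $x+y$ by at most $2Q^2$ and ends with $|x-y|\le3Q^2$. At that point $|2x-x_{\rm old}-A_d|\le8Q^2$. Double multiplies $x$ by two and adds at most $2Q^2$. This proves the first inequality of \eqref{eq:round}. Summing it over the rounds so far gives
\[
|x_{\rm new}|\le E\sum_{d<J}A_d+10Q^3=\frac{A_J-Q^4}{2}+10Q^3\le\frac{A_J}{2}.
\]
The Merge map takes convex combinations of $x$ and $y$, and $3A_d/2\le A_J/2$. So both coordinates are at most $A_J/2+2Q^2$ in absolute value during Merge, and $|y_{\rm new}|\le A_J$. This completes the induction. The same estimates give $|x|,|y|\le2A_J\le\Gamma$ at all times, so the truncation is never active in a good run.

\emph{Step 5: the test.} Let $N_d:=\sum_{p=1}^E\sgn W_{p,d}$. In a good run, the final value of $x$ is within $11Q^3<Q^4/2$ of $Q^4\sum_dN_dK^d$. Since $|N_d|\le E$ and $K=2E+1$, rounding $x/Q^4$ and expanding it in balanced base $K$ recovers $N_{d^*}$ from $X_T$.

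The count $(N_{d^*}+E)/2$ is binomial with $E$ trials. Its success probability is $1/2$ under $S$ and $1/2+\beta$ after the replacement, where $\beta\ge c\rho/\sqrt w$. Put $a:=\lceil E/2\rceil-1$. By Stirling's formula,
\[
\frac{d}{d\pi}\Pr[\mathrm{Bin}(E,\pi)>a]=E\binom{E-1}{a}\pi^a(1-\pi)^{E-1-a}\ge c\sqrt E
\qquad\text{for }0\le\pi-\tfrac12\le\tfrac{1}{4\sqrt E}.
\]
This probability is increasing in $\pi$, and therefore
\[
\TV(X_T,X_T')\ge c\min\{1,\rho\sqrt{E/w}\}-2Q^{-3}.
\]
The last term can be absorbed because $\rho\sqrt{E/w}\ge1/Q$ and $Q$ is large. Inequality \eqref{eq:w} finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
In each batch $j$, choose any record and any replacement, and let $X_T^j$ be the resulting output. For the last batch, composition gives $D_\alpha(X_T\|X_T^\ell)\le\alpha E\rho^2/2$. We claim that
\begin{equation}\label{eq:sum}
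\sum_{j<\ell}D_\alpha(X_T\|X_T^j)\le\Big\lceil\frac ER\Big\rceil\alpha R\rho^2\Big(10.5+\frac{220\kappa}{H_R}\Big).
\end{equation}
If $R=E$, this follows from Lemmas~\ref{lem:psi}(a) and~\ref{lem:block}. When $X_0$ is random, apply Lemma~\ref{lem:psi}(a) to the pair $(X_0,X_T)$ and average Lemma~\ref{lem:block} over $X_0$.

If $\alpha=1$, divide the run into $\lceil E/R\rceil$ blocks of at most $R$ passes. By data processing and the chain rule, $D_1(X_T\|X_T^j)$ is at most the sum over blocks of the expected divergence between the two block transitions from a common starting point. That point is distributed as in the run on $S$, so its law does not depend on $j$. We may thus sum over $j$ inside the expectation and apply the same two lemmas. This proves \eqref{eq:sum}.

Since $\lceil E/R\rceil R\le2E$, the sum over all $\ell$ batches is at most $22\alpha E\rho^2(1+20\kappa/H_R)$. The choices in different batches were arbitrary, so the same quantity bounds $\sum_j\max_{i\in B_j}\eps_{\alpha,i}(S)\ge\ell\,\bar\eps_\alpha(S)$.
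\end{proof}

\subsubsection{Proof of Corollary~\ref{cor}}
\begin{proof}
In both cases $\alpha\rho\sqrt{E\Psi}\le1$. Theorem~\ref{thm:digits} and Lemma~\ref{lem:psi}(b) give $\eps_{\alpha,i}(S)\ge c\alpha E\rho^2\Psi$ for at least a third of the records. This is the lower bound.

For the upper bound, apply Theorem~\ref{thm:upper} with $R=E$ in case (a) and $R=\lfloor\sqrt E\rfloor$ in case (b). Then $H_R\ge\frac14\log(2E+1)$, and $k\ge2E+1$ by \eqref{eq:b2}. This yields the second entry of $\Psi$. For the first entry, average \eqref{eq:kr} over $j$ and use \eqref{eq:theta} and \eqref{eq:b2}:
\[
\bar\eps_\alpha(S)\le\frac{\alpha\rho^2}{2}\Big[3\eta E+\frac{E-1+H_\ell}{\ell}\Big]\le2\alpha E\rho^2\eta.\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop}}
\begin{proof}
Use the windows and weights from the proof of Theorem~\ref{thm:all}, with $w=\lceil1/\vartheta\rceil$. Index the windows by $a=1,\dots,N$, where $N\le\ell$, and write $v_t^a$ for their weights. Put $D:=\rho b/4$ and define
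\[
U_t'(4aD+y):=\Big(1-\frac{v_{t-1}^a}{v_t^a}\Big)\sgn(y)\min\{|y|,2D-|y|\}\qquad(|y|\le2D),
\]
with $U_t'=0$ elsewhere. Lemma~\ref{lem:real} applies. Let $X_0=4aD\sigma$ with $a$ uniformly distributed.

As $b\to\infty$, the probability that $z_t$ ever moves more than $D$ from its starting point tends to zero in both runs. From $X_T$, read off the index of the nearest point $4aD$ and the offset from it. This pair converges in total variation to $(a,y_T)$, where $y_T$ follows the untruncated recursion for window $a$.

Every position lies in some window. Conditionally on that window, the two limiting laws of $y_T$ are Gaussians separated by $\mu$ standard deviations, with $\mu^2\ge E\rho^2\vartheta/96$. The limiting pair therefore satisfies $\e^{(\alpha-1)D_\alpha}\ge\ell^{-1}\e^{\alpha(\alpha-1)\mu^2/2}$. Data processing and lower semicontinuity give the claim.
\end{proof}

\end{document}
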